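# The Cheeger thresholds of exact inference in structured prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generative model of Globerson et al. (2015), binary labels on the $n$ nodes of a graph are inferred from one noisy parity per edge. Bello and Honorio (2019) showed that a semidefinite program (SDP) recovers every label once the Cheeger constant $\phi$ exceeds roughly $\Delta^{3/4}$, where $\Delta$ is the maximum degree. We determine how far this condition can be lowered. On $d$-regular graphs, the threshold for the SDP has order $(\log n)(\log d)/d$. If the SDP is replaced by one eigenvector computation, and $\Delta$ is polynomial in $n$, the threshold is $\Delta^{3/7}$ on general graphs and $\Delta^{1/3}$ on regular graphs, up to logarithmic factors. Above it, the eigenvector is exact on every graph, even when the spectral gap vanishes polynomially. Just below it, we construct graphs on which the eigenvector is asymptotically no better than a random guess. Along the way, we prove a localized form of Cheeger's inequality.

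## 1 Introduction

Many prediction tasks ask for a collection of interacting labels, such as the pixels of a segmentation or the opinions in a social network. The interactions form a graph $G=(V,E)$. With binary labels and pairwise scores $X_{uv}$, inference amounts to solving

$$\max_{y\in\{\pm1\}^n}\ \sum_{uv\in E}X_{uv}\,y_uy_v. \tag{1}$$

This problem is NP-hard in the worst case. Globerson et al. (2015) proposed to study it when $X_{uv}$ is the product of two true labels, flipped with probability $p$. One can then ask how well connected $G$ must be for an efficient method to return every label.

For Erdős–Rényi graphs, the SDP relaxation of (1) attains the information-theoretic threshold (Hajek et al., 2016). For a fixed graph, the guarantees compare the norm of the noise with the spectral gap $\lambda_2$. Abbe et al. (2014) require $\lambda_2\gtrsim\sqrt{d\log n}$ on $d$-regular graphs. Bello and Honorio (2019) require $\phi^4\gtrsim\Delta^3\log n$ on general graphs. Zheng and Honorio (2026) replace the SDP by the leading eigenvector of $X$, and obtain approximate recovery under a condition of the same order on regular graphs. Maximum likelihood needs much less: $\phi\gtrsim\log n$ suffices (Lee et al., 2021), as does a minimum cut of order $\log n$ (Chen et al., 2016).

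The present work identifies the least Cheeger constant that guarantees success for each of the two relaxations. Let $\delta$ be the minimum degree, and put

$$\phi_*(\delta,\Delta)=\min\big\{(\Delta^2/\delta)^{1/3},\ \Delta^{3/7}\big\}. \tag{2}$$

| Method | Graphs | Exact on every graph with | Fails on some graph with |
|---|---|---|---|
| SDP | $d$-regular, $\log^4n\le d\le\sqrt n$ | $\phi\ge C\log n\log d/d$ | $\phi\ge c\log n\log d/d$ |
| Eigenvector | $\Delta\ge n^{\Omega(1)}$ | $\phi\ge\phi_*\log^3n$ | $\phi\ge c\,\phi_*/\log^5n$ |

The second row is our main result. It lowers the exponent $3/4$ to $3/7$ without solving an SDP, and shows that $3/7$ is optimal for this method. In the matching example, a fraction $1/2-o(1)$ of the labels are wrong, although the SDP recovers them all. The example is regular when $\delta=\Delta$, so normalizing by degrees does not help.

Two other lines of work are close to ours. Abbe et al. (2020) give entrywise eigenvector bounds when the eigengap dominates the noise. In contrast, our regime includes a gap of $d^{-1/3+o(1)}$ against noise of norm about $\sqrt d$. Bhaskara et al. (2024) show that normalized spectral bisection can err on a constant fraction of a nonhomogeneous block model. In our example, the expected matrix has exactly the right eigenvector, and the failure is caused by the noise.

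## 2 Notation and Problem Formulation

Graphs are simple and connected. Node $u$ has degree $d_u$. The degree matrix is $D$, the Laplacian is $L$, and $\lambda_2$ is the second smallest eigenvalue of $L$. The Cheeger constant is $\phi=\min_{0<|S|\le n/2}|\partial S|/|S|$, where $\partial S$ is the set of edges leaving $S$. In particular, $\phi\le\delta$.

Products and powers of vectors are entrywise, and $1_v$ is the indicator of node $v$. For edge weights $a$, let

$$\mathcal E_a(g,h)=\sum_{uv\in E}a_{uv}(g_u-g_v)(h_u-h_v),\qquad \mathcal E_a(g)=\mathcal E_a(g,g).$$

We omit the subscript when $a\equiv1$, and write $Q_\lambda(g)=\mathcal E(g)+\lambda\|g\|^2$. We use the standard facts

$$\frac{\phi^2}{4\Delta}\le\lambda_2\le2\delta,\qquad\quad \mathcal E(g)\ge\frac{\lambda_2}{2}\|g\|^2\ \text{ if }|\operatorname{supp}g|\le n/2. \tag{3}$$

The *clamp* of $g$ to $[s,t]$ is $\min\{\max\{g,s\},t\}$. The energies of clamps to non-overlapping intervals sum to at most $\mathcal E(g)$.

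We now describe the inference task. The true labeling is $y^*\in\{\pm1\}^n$. We observe $X_{uv}=y_u^*y_v^*z_{uv}$ on edges, and $X_{uv}=0$ elsewhere. The signs $z_{uv}$ are independent and equal $-1$ with a fixed probability $p\in(0,1/2)$. Put

$$\theta=1-2p,\qquad \kappa=(1-\theta^2)/\theta,\qquad \Lambda=\log n.$$

Implicit constants may depend on $p$ and on fixed exponents. "With high probability" (w.h.p.) means with probability tending to one.

**Definition 1 (SDP).** The SDP maximizes $\langle X,Y\rangle$ over $Y\succeq0$ with unit diagonal. It is *exact* if $y^*y^{*\top}$ is its only maximizer.

**Definition 2 (Spectral estimator).** The spectral estimator is $\hat y=\operatorname{sign}(f)$, where $f$ is an eigenvector for the smallest eigenvalue of $H=\theta D-X$.

The matrix $H$ is the dual certificate of Bello and Honorio (2019), with its unknown diagonal replaced by its mean. Also, $H+\kappa I$ is a multiple of a Bethe Hessian (Saade et al., 2015). On regular graphs, $f$ is the leading eigenvector of $X$, so $p$ need not be known.

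Both methods determine labels up to a global sign, which the node observations can then fix (Bello and Honorio, 2019, Theorem 3). By conjugating with $\operatorname{diag}(y^*)$, we take $y^*=\mathbf 1$ in all proofs.

## 3 On Exact Recovery under Weak Expansion

We first extend Cheeger's inequality and apply the extension to the SDP. We then use it to analyze the eigenvector.

### 3.1 The Semidefinite Relaxation

Cheeger's inequality bounds the total mass of a vector by its energy. We need a better bound for the mass on a small set. The proof follows level sets, as do the resistance bounds of Benjamini and Kozma (2005) and Alev et al. (2018). The gain comes from the absence of parallel edges.

**Theorem 1.** *Let $\omega_k=\max\{\delta,\sqrt{\phi k}\}$. There is an absolute constant $C$ such that, for every $g$ with median $0$ and every set $S$ of $k$ nodes,*

$$\sum_{u\in S}g_u^2\le C\Big(\frac1\delta+\frac{k\log(2\Delta/\phi)}{\phi\,\omega_k}\Big)\mathcal E(g).$$

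*Proof.* Treating positive and negative parts separately, assume that $g\ge0$ has at most $n/2$ nonzero entries. Sort them as $g_1\ge g_2\ge\cdots$, and pad with zeros.

Fix $j\ge\delta/2$, so that $\omega_j\le2j$. Take $i\ge j$ and $t\le\lceil\omega_j/2\rceil$ with $g_i>g_{i+t}$. Clamp $g$ to $[g_{i+t},g_i]$ and rescale it to a vector $h$ with range $[0,1]$. We claim that

$$\mathcal E(h)\ge\phi j/10. \tag{4}$$

The set $W=\{0<h<1\}$ has fewer than $\omega_j/2$ nodes. Let $\bar h$ be the indicator of $\{h\ge1/2\}$, which cuts at least $\phi j$ edges. A cut edge not contained in $W$ contributes at least $1/4$ to $\mathcal E(h)$, so there are at most $4\mathcal E(h)$ such edges. For the cut edges inside $W$, there are two cases.

- If $\omega_j=\sqrt{\phi j}$, then $W$ spans at most $\phi j/8$ edges.
- If $\omega_j=\delta$, each $u\in W$ has more neighbors outside $W$ than inside. Every edge to an outside neighbor has energy at least $r_u^2$, where $r=|h-\bar h|$. Since $(\bar h_u-\bar h_v)^2\le3\big((h_u-h_v)^2+r_u^2+r_v^2\big)$, at most $6\mathcal E(h)$ edges inside $W$ are cut.

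Either case gives (4).

Split $[j,2j]$ into at most $4j/\omega_j$ intervals of this length. By (4) and Cauchy–Schwarz,

$$(g_j-g_{2j})^2\le\frac{40\,\mathcal E_j}{\phi\,\omega_j},$$

where $\mathcal E_j$ is the energy of the clamp to $[g_{2j},g_j]$. Over $s=\lceil\log_2(2\Delta/\phi)\rceil$ doublings, Cauchy–Schwarz gives $(g_j-g_{2^sj})^2\le40s\,\mathcal E(g)/(\phi\omega_j)$. By (3), $g_{2^sj}^2\le\|g\|^2/(2^sj)\le4\mathcal E(g)/(\phi j)$. Therefore

$$g_j^2\lesssim\frac{s\,\mathcal E(g)}{\phi\,\omega_j}\qquad\text{for }j\ge j_0=\lceil\delta/2\rceil.$$

Finally, $(g-g_{j_0})_+$ is supported on fewer than $\delta/2$ nodes. Each of them has at least $\delta/2$ neighbors outside the support, so $\|(g-g_{j_0})_+\|^2\le2\mathcal E(g)/\delta$. Summing over $j\le k$, and using $\sum_{j\le k}1/\omega_j\le2k/\omega_k$, completes the proof. ∎

We will use two concentration inequalities.

**Lemma 1** (Matrix Hoeffding; Tropp, 2012, Theorem 1.3). *For fixed symmetric $n\times n$ matrices $A_e$ with $\|\sum_eA_e^2\|\le\sigma^2$,*
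$$P\big(\|\textstyle\sum_e(z_e-\theta)A_e\|\ge t\big)\le2n\,e^{-t^2/(32\sigma^2)}.$$

**Lemma 2** (Matrix Efron–Stein; Paulin et al., 2016). *Let $N(z)$ be a symmetric matrix of order at most $n$, and let $\partial_eN$ be its change when $z_e$ is flipped. For every integer $q\ge1$,*
$$\mathbb E\|N-\mathbb EN\|^{2q}\le n\,(Cq)^q\,\mathbb E\big\|\textstyle\sum_e(\partial_eN)^2\big\|^q.$$

**Theorem 2.** *For an absolute constant $c>0$, the SDP is exact with probability at least*
$$1-2n\exp\Big(-c\,\theta^2\delta\,\min\Big\{1,\frac{\phi}{\log(2\Delta/\phi)}\Big\}\Big).$$

*Proof.* We normalize the noise by the Laplacian, as in Spielman and Srivastava (2011) and, for planted problems, Guruswami et al. (2023). Theorem 1 with $k=1$ bounds every effective resistance by
$$R=\frac{C}{\delta}\Big(1+\frac{\log(2\Delta/\phi)}{\phi}\Big).$$
The matrices $A_{uv}=L^{+/2}(1_u-1_v)(1_u-1_v)^\top L^{+/2}$ therefore satisfy $\sum A_{uv}^2\preceq RI$. By Lemma 1, with probability at least $1-2ne^{-\eta^2/(32R)}$,

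$$|\mathcal E_z(g)-\theta\mathcal E(g)|\le\eta\,\mathcal E(g)\quad\text{for all }g. \tag{5}$$

If $Y$ is the Gram matrix of unit vectors $\sigma_u$, then

$$\langle X,\mathbf 1\mathbf 1^\top-Y\rangle=\sum_{uv\in E}z_{uv}\|\sigma_u-\sigma_v\|^2. \tag{6}$$

With $\eta=\theta/2$, this is positive unless all the $\sigma_u$ coincide. ∎

**Remark 1.** Thus $\phi\ge C\log n$ suffices whatever the degrees are. On a $d$-regular graph with $d\ge C\log n$, it suffices that $\phi\ge C\log n\log d/d$.

### 3.2 The Spectral Relaxation

The noise in $H$ can be much larger than the spectral gap, so we first remove its leading effect by a ground-state transformation. Define

$$m_u=\frac1{\theta d_u}\sum_{v\sim u}z_{uv},\qquad \tilde z_{uv}=z_{uv}m_um_v,\qquad U_u=m_u\sum_{v\sim u}z_{uv}(m_v-1)-\kappa m_u^2 .$$

Expanding both sides shows that, for all $g$ and $h$,

$$(mh)^\top(H+\kappa I)(mg)=\mathcal E_{\tilde z}(h,g)-\langle U,hg\rangle. \tag{7}$$

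Let $\mathcal A$ be the event that $|m_u-1|\le\Lambda^2/\sqrt{d_u}$ for all $u$. By Hoeffding's inequality, it fails with probability $e^{-\Omega(\Lambda^4)}$. If $\phi\ge n^{\Omega(1)}$, then $\mathcal A$ and (5) give, w.h.p.,

$$|\mathcal E_{\tilde z}(h,g)-\theta\mathcal E(h,g)|\le\eta\sqrt{\mathcal E(h)\mathcal E(g)}\quad\text{for all }g,h,\qquad\text{with }\eta=n^{-\Omega(1)}. \tag{8}$$

The next lemma controls $U$. Its proof is in Appendix A.1.

**Lemma 3.** *Suppose that $\delta\ge n^{\Omega(1)}$ and $1/\delta\le\lambda\le\delta$. Let $\pi_u=\sum_{v\sim u}1/d_v$.*

*(a) For all $g$, we have $|\langle\mathbb EU,g^2\rangle|\lesssim Q_\lambda(g)/\sqrt{\delta\lambda}$.*

*(b) For every fixed $\chi$, we have $\operatorname{Var}\langle U,\chi\rangle\lesssim\Lambda^4\Delta\sum_u(1+\pi_u)\chi_u^2$.*

*(c) Let $V'\subseteq V$ and $1/\delta\le\rho\le\lambda$. Suppose that every $g$ supported on $V'$ satisfies*
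$$\sum_{u\in S}g_u^2\le\rho\,Q_\lambda(g)\qquad\text{whenever }|S|\le2\Delta. \tag{9}$$
*Then, w.h.p., all such $g$ satisfy $|\langle U,g^2\rangle|\lesssim\Lambda^{5/2}\sqrt{\rho/\lambda}\;Q_\lambda(g)$.*

**Theorem 3.** *Fix $\alpha>0$. Suppose that $\Delta\ge n^\alpha$ and $\phi\ge\phi_*(\delta,\Delta)\log^3n$. Then, w.h.p., the smallest eigenvalue of $H$ is simple, and a unit eigenvector satisfies $\|\sqrt n\,f-y^*\|_\infty=o(1)$. In particular, $\hat y\in\{y^*,-y^*\}$.*

*Proof.* We have $\delta\ge\phi\ge\Delta^{1/3}\ge n^{\alpha/3}$, so we may assume $\mathcal A$ and (8). The proof adapts the iteration of Moser (1961) to edge weights of both signs.

**Bounding the potential.** Let $\lambda=\lambda_2/2$, $Q=Q_\lambda$, and $\rho_0=\Lambda\Delta/(\phi\omega_\Delta)$. Note that $\rho_0\ge1/\delta$. Theorem 1 with $S=V$ gives $1/\lambda\lesssim n\rho_0/\Delta$. If $t$ is a median of $g$, then $t^2\le2\|g\|^2/n$. Hence, for $|S|\le2\Delta$, Theorem 1 gives

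$$\sum_{u\in S}g_u^2\lesssim\rho_0\,\mathcal E(g)+\frac\Delta n\|g\|^2\lesssim\rho_0\,Q(g).$$

The hypothesis implies $\phi^3\omega_\Delta\ge\Delta^2\Lambda^9$, and so $\rho_0/\lambda\lesssim\Lambda^{-8}$ by (3). Lemma 3(c) now gives $|\langle U,g^2\rangle|\le\varepsilon Q(g)$ for all $g$, with $\varepsilon=O(\Lambda^{-3/2})$.

Let $\nu$ be the smallest eigenvalue of $H+\kappa I$. By (7) and (8), $\nu\ge-2\varepsilon\lambda$. Taking $g=\mathbf 1$ gives $\nu\le2\varepsilon\lambda$. Write any corresponding eigenvector as $f=mg$, and put $U'=U+\nu m^2$. Then, for all $h$ and $h'$,

$$\mathcal E_{\tilde z}(h,g)=\langle U',hg\rangle,\qquad |\langle U',hh'\rangle|\le5\varepsilon\sqrt{Q(h)Q(h')}. \tag{10}$$

**Bounding the effect of negative edges.** We claim that there is $k_0\asymp\Lambda$ such that, for all vectors $x$ and all integers $1\le k\le k_0$,

$$\mathcal E_{\tilde z}(x^{2k-1},x)\ge\tfrac\theta2\,\mathcal E(x^{2k-1},x). \tag{11}$$

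The case $k=1$ follows from (8). For $k\ge2$, let $S_tx=\operatorname{sign}(x)(|x|-t)_+$, so that

$$x^{2k-1}=(2k-1)(2k-2)\int_0^\infty t^{2k-3}\,S_tx\,dt.$$

The function $J(t)=\mathcal E(S_tx,x)$ is nonincreasing and is at least $\mathcal E(S_tx)$. Put $w=\tilde z-\theta$, so that $|w|\le3$, and let $\tau=\theta/48$. By (8),
$$|\mathcal E_w(S_tx,S_{\tau t}x)|\le\eta J(\tau t).$$

The remainder $x-S_{\tau t}x$ is the clamp of $x$ to $[-\tau t,\tau t]$. If both this clamp and $S_tx$ vary across an edge $uv$, then $|x_u-x_v|\ge t/2$. On such an edge, the clamp varies by at most $2\tau t\le4\tau|x_u-x_v|$. It follows that
$$|\mathcal E_w(S_tx,x)|\le\eta J(\tau t)+12\tau J(t).$$
Integrating against $t^{2k-3}$ gives
$$|\mathcal E_w(x^{2k-1},x)|\le\big(\eta\,\tau^{2-2k}+\theta/4\big)\,\mathcal E(x^{2k-1},x).$$
Since $\eta=n^{-\Omega(1)}$, this proves (11).

**Bounding the entries.** Let $t$ be a median of $g$, and let $x=g-t$. Apply (3) to $x_+^k$ and $x_-^k$, and then Cauchy–Schwarz to $\int_{x_v}^{x_u}|s|^{k-1}ds$ on each edge. This yields

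$$Q(x^k)\le2\,\mathcal E\big(\operatorname{sign}(x)|x|^k\big)\le2k\,\mathcal E(x^{2k-1},x).$$

Take $h=x^{2k-1}$ in (10), and note that $hg=x^kx^k+t\,x^kx^{k-1}$. By (11),

$$\frac{\theta}{4k}\,Q(x^k)\le5\varepsilon\Big(Q(x^k)+|t|\sqrt{Q(x^k)Q(x^{k-1})}\Big).$$

As $k_0\varepsilon=o(1)$, we obtain $Q(x^k)\le(40k_0\varepsilon|t|/\theta)^2\,Q(x^{k-1})$ for $k\le k_0$. Now $Q(\mathbf 1)=\lambda n$ and $Q(x^{k_0})\ge\lambda\|x\|_\infty^{2k_0}$. Therefore

$$\|x\|_\infty\le\frac{40k_0\varepsilon}{\theta}\,n^{1/(2k_0)}\,|t|=O(\Lambda^{-1/2})\,|t|.$$

So $t\neq0$, and every entry of $f$ is $(1+o(1))t$. This holds for every eigenvector of $\nu$, so $\nu$ is simple. ∎

**Remark 2.** The ring in which each node is joined to its $d$ nearest nodes has $\phi\asymp d^2/n$ and $\lambda_2\asymp d^3/n^2$. For $n\asymp d^{5/3}/\log^4d$, Theorem 3 applies, although $\lambda_2=d^{-1/3+o(1)}$.

## 4 Examples of Graphs at the Thresholds

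In this section, we show that Theorem 2 is tight on regular graphs up to a constant, and that Theorem 3 is tight up to logarithmic factors. Both examples consist of well-connected *blocks*, joined by sets of edges that we call *links*. The following lemma, proved in Appendix A.2, bounds their expansion.

**Lemma 4.** *Suppose that $V$ is partitioned into blocks, and that:*

1. *each block induces a graph whose Cheeger constant is at least a constant times the largest degree in $G$ of its nodes;*
2. *the blocks form $2^h$ rooted trees of at most $N$ nodes each, and a tree link that separates $k$ nodes from the root has at least $\varphi k$ edges;*
3. *the roots are linked as an $h$-dimensional hypercube, with at least $\varphi N$ edges per link.*

*Further edges are allowed. Then $\phi\gtrsim\min\{\varphi,\delta\}$.*

**Theorem 4 (Lower bound for the SDP).** *Let $\log^4n\le d\le\sqrt n$. There is a $d$-regular graph with between $n/2$ and $n$ nodes and $\phi\gtrsim\log n\log d/d$ on which, w.h.p., $y^*y^{*\top}$ is not optimal for the SDP, while $\pm y^*$ are the only maximizers of (1).*

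*Proof.* Let
$$J=\lfloor d^{1/4}\rfloor,\qquad t=\Big\lfloor\frac{\log n}{8\log(1/p)}\Big\rfloor,\qquad K=\Big\lfloor\frac{t\log J}{2}\Big\rfloor.$$
Take $2^h$ paths of $J$ cliques $K_{d+1}$, with $h$ as large as $n$ nodes allow. Then $2^h\gtrsim n^{3/8}$.

In each path, join block $j$ to block $j+1$ by $2Kj$ edges. Join block $1$ to the root, block $J$, by $2t$ *shortcuts*. Link the roots as a hypercube with $2KJ$ edges per link. Edges are added two at a time, by deleting an edge in each of the two blocks and joining the endpoints across. Each block needs only $O(KJh)=o(d)$ endpoints, so these can all be distinct. The graph is $d$-regular, and Lemma 4 gives $\phi\gtrsim K/d$.

Since $p^{2t}\ge n^{-1/4}$, w.h.p. some path has all its shortcuts flipped. Let $g=\sum_{i=j}^{J-1}1/i$ on block $j$ of that path, and $g=0$ elsewhere. With $s=\sum_{i<J}1/i\ge\log J$, we get
$$\mathcal E_z(g)\le2Ks-2ts^2<0.$$
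By (6), the vectors $\sigma_u=(\cos\tau g_u,\sin\tau g_u)$ beat $\mathbf 1\mathbf 1^\top$ for small $\tau$.

The minimum cut has size $k\ge\min\{d,\phi d\}\gg\log n$. At most $n^{2j}$ cuts have size at most $jk$ (Karger and Stein, 1996). So the probability that some cut has at least half its edges flipped is at most $\sum_{j\ge1}n^{2j+2}e^{-\theta^2jk/2}=o(1)$. ∎

We now turn to the main example.

**Theorem 5 (Lower bound for the eigenvector).** *Let $\delta\le\Delta$ be powers of two, with $\Delta\to\infty$. There is a graph with $n\le\Delta^2$ nodes, all degrees in $[\delta,\Delta]$, and $\phi\gtrsim\phi_*(\delta,\Delta)/\log^5n$, on which*
$$|\langle\hat y,y^*\rangle|/n\to0\quad\text{in probability.}$$

**The construction.** If $\delta<\Delta^{5/7}$, raise it to the first power of two that is at least $\Delta^{5/7}$. This changes $\phi_*$ by a constant factor, and now $\phi_*^3=\Delta^2/\delta$. For this example we take $\Lambda=\log_2\Delta\asymp\log n$. Let
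$$b=\lfloor\phi_*/\Lambda^5\rfloor,\qquad r=\lceil\Delta/\Lambda\rceil,\qquad \ell=\text{the least odd integer}\ge\Delta/\phi_*.$$

A *large block* is a copy of $\mathbb Z_{2\Delta}$, and a *small block* is a copy of $\mathbb Z_{2\delta}$. In each group, for every $t$ up to half its order, fix a symmetric set $T_t$ of $t$ nonzero elements whose nontrivial character sums are $O(\sqrt{t\Lambda})$. Randomly chosen pairs $\{x,-x\}$, together with the element of order two when $t$ is odd, have this property by Hoeffding's inequality (compare Alon and Roichman, 1994). A *link of strength $t$* joins $x$ to $x'$ when $x-x'$, reduced in the smaller of the two groups, lies in $T_t$.

1. **Spine.** Take large blocks $B_j$ for $-\ell<j\le(\Lambda+1)\Lambda\ell$. Join consecutive blocks by links of strength $r$.
2. **Pendants.** To each $B_j$ with $j\le0$, attach a path of $\Delta/\delta$ small blocks followed by one large block, its *head*. The first and last links have strength $b$, and the others have strength $b\Delta/\delta$. Each has $2b\Delta$ edges.
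3. **Filling.** Inside each block, place the Cayley graph of the set $T_t$ that brings all degrees to $\Delta$ in large blocks and to $\delta$ in small blocks. The links use only an $o(1)$ fraction of each degree, because $\delta\ge\Delta^{5/7}$ implies $b\Delta/\delta\le\delta/\Lambda^5$.
4. **Shortcuts.** For $i=1,\dots,\Lambda$, let $a_i=i\Lambda\ell$. Choose a sequence of nodes, one in each of $B_{a_i},\dots,B_{a_i+\ell}$, whose consecutive pairs are alternately edges and non-edges, starting and ending with an edge. Toggle these pairs. Then join the first node $u_i$ to the last node $v_i$. All degrees are preserved.

We have $n\asymp\Lambda^2\ell\Delta$, which is less than $\Delta^2$ for large $\Delta$. Each block is a spectral expander. Pendant links separate $O(\Delta)$ nodes from the spine, and spine links have $\Omega(r\Delta)=\Omega(n\phi_*/\Lambda^3)$ edges. So Lemma 4, with $h=0$, gives $\phi\gtrsim b$.

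The mechanism is as follows. The eigenvector can adapt to the noise in each head at little cost, so it concentrates on the pendants and decays along the spine. The decay is so fast that a single shortcut carries more of the eigenvector than the links it bypasses. The sign of that one edge then decides every label up to the next shortcut. Appendix A.3 proves this.

**Remark 3.** The SDP is exact on this graph w.h.p., by Theorem 2. Local refinement does not repair the eigenvector. On $\mathcal A$, a node whose neighbors all share its label keeps that label under the vote $\hat y\mapsto\operatorname{sign}(X\hat y)$. The proof produces stretches of about $\Lambda\ell$ blocks with constant labels, and each vote shortens them by at most two blocks. So the overlap is still $o(1)$ after $\ell\ge\Delta^{4/7}$ rounds.

## 5 Concluding Remarks

We determined how much edge expansion two relaxations need for exact inference. For the SDP on regular graphs, the answer is of order $\log n\log d/d$, which is more than maximum likelihood needs. For the eigenvector, it is $\phi_*(\delta,\Delta)$ up to logarithmic factors. Across this threshold, the worst-case behavior changes from exact recovery to vanishing correlation.

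Our lower bounds concern these two methods, not all efficient algorithms. On irregular graphs, Theorem 5 concerns the matrix $\theta D-X$. We have not determined the exact power of $\log n$ in the spectral threshold, nor that threshold when $\Delta=n^{o(1)}$.

## Appendix A: Detailed Proofs

### A.1 Proof of Lemma 3

**Part (a).** For adjacent $u$ and $v$, the sums $m_u$ and $m_v$ share only the variable $z_{uv}$. Hence
$$\mathbb E[z_{uv}(m_v-1)]=\frac\kappa{d_v},\qquad \mathbb E[z_{uv}(m_u-1)(m_v-1)]=O\Big(\frac1{d_ud_v}\Big).$$
Also, $\mathbb Em_u^2=1+O(1/d_u)$. Thus $\mathbb EU_u=\kappa(\pi_u-1)+O(1/\delta)$. By Cauchy–Schwarz,

$$|\langle\pi-\mathbf 1,g^2\rangle|=\Big|\sum_v\frac1{d_v}\sum_{u\sim v}(g_u^2-g_v^2)\Big|\lesssim\frac{\mathcal E(g)}\delta+\|g\|\sqrt{\frac{\mathcal E(g)}{\delta}}\lesssim\frac{Q_\lambda(g)}{\sqrt{\delta\lambda}}.$$

This proves (a). It also shows that $\langle\mathbf 1+\pi,g^2\rangle\lesssim Q_\lambda(g)/\lambda$.

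**Part (b).** Flipping $e=vw$ changes $U$ only on the neighbors of $v$ and $w$, a set of at most $2\Delta$ nodes. On $\mathcal A$, for $u\notin\{v,w\}$,

$$|\partial_eU_u|\lesssim\frac{1[u\sim v]}{d_v}+\frac{1[u\sim w]}{d_w},\qquad |\partial_eU_v|\lesssim\frac{\Lambda^2}{\sqrt{d_w}}+\frac1{d_v}\sum_{x\sim v}\frac{\Lambda^2}{\sqrt{d_x}}+\frac1{d_v}.$$

Squaring and summing over edges gives

$$\sum_e(\partial_eU_u)^2\lesssim\Lambda^4(1+\pi_u). \tag{12}$$

Off $\mathcal A$, the left side is at most $n^{O(1)}$. Since $\mathcal A$ fails with probability $e^{-\Omega(\Lambda^4)}$, its complement is negligible in all moments of order $O(\Lambda)$. Now (b) follows from the scalar Efron–Stein inequality and the bound $\langle\partial_eU,\chi\rangle^2\le2\Delta\sum_u\chi_u^2(\partial_eU_u)^2$.

**Part (c).** Work on $V'$. Let $K$ be the inverse of the principal submatrix of $L+\lambda I$, and let $N=K^{1/2}\operatorname{diag}(U)K^{1/2}$. By (9), every principal submatrix of $K$ of order at most $2\Delta$ has norm at most $\rho$. Hence
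$$(\partial_eN)^2\preceq\rho\,K^{1/2}\operatorname{diag}(\partial_eU)^2K^{1/2}.$$
By (12) and the last bound in part (a), $\|\sum_e(\partial_eN)^2\|\lesssim\Lambda^4\rho/\lambda$ on $\mathcal A$. Lemma 2 with $q=\lceil\Lambda\rceil$, followed by Markov's inequality, gives $\|N-\mathbb EN\|\lesssim\Lambda^{5/2}\sqrt{\rho/\lambda}$ w.h.p. By (a), $\|\mathbb EN\|\lesssim(\delta\lambda)^{-1/2}\le\sqrt{\rho/\lambda}$. ∎

### A.2 Proof of Lemma 4

Let $|S|\le n/2$. Round $S$ to a union of blocks $S'$, by majority in each block. By condition 1, the nodes moved have total degree $O(|\partial S|)$. So $|\partial S'|\lesssim|\partial S|$ and $|S\triangle S'|\lesssim|\partial S|/\delta$.

Let $S''$ be the union of the trees whose roots lie in $S'$. Every node of $S'\triangle S''$ lies below a link cut by $S'$, so $|S'\triangle S''|\le|\partial S'|/\varphi$. The hypercube has Cheeger constant $1$, so $\min\{|S''|,n-|S''|\}\le|\partial S'|/\varphi$. Adding the three bounds gives $|S|\lesssim|\partial S|(1/\delta+1/\varphi)$. ∎

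### A.3 Proof of Theorem 5

Put
$$\gamma=\frac{\phi_*^2}{\Delta},\qquad \lambda=\Lambda^4\gamma,\qquad \Gamma=\frac{\Delta}{b\delta}\asymp\Lambda^5\gamma.$$
Then $\Delta^{-1/3}\le\gamma\le\Delta^{-1/7}$, $\ \Delta/\ell^2\asymp\gamma$, and $\ell^{-1/2}\le\gamma$. Also, $\pi_u\le2$ for all $u$.

Let $M=\theta\Delta I-H$, which agrees with $X$ on the spine. Let $\mu$ be its largest eigenvalue, so that $Mf=\mu f$. We write $h[j]$ for the restriction of a vector to $B_j$, and $M[i,j]$ for the corresponding submatrix. The unit constant vector on a block is $\hat1$. We assume $\mathcal A$, (8), and each of the high-probability events below.

**Step 1: the pendants lower the smallest eigenvalue of $H$.** We show that, w.h.p.,

$$\lambda_{\min}(H+\kappa I)\le-\lambda. \tag{13}$$

For $j\le0$, let $\chi_j$ vanish outside the $j$-th pendant, and increase linearly along its blocks from $0$ on the spine to $1$ on the head. Then $\mathcal E(\chi_j)\lesssim b\delta=\Delta/\Gamma$. Let $Z_j=\langle U,\chi_j\rangle$.

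Let $vw$ be an edge inside the head. On $\mathcal A$, changing $z_{vw}$ from $-1$ to $1$ changes $Z_j$ by
$$\frac{2}{\theta\Delta}\sum_{x\in\{v,w\}}\ \sum_{u\sim x}(\chi_j)_u\,m_uz_{ux}+o(1)=4+o(1).$$
There are $\Omega(\Delta^2)$ such edges, so the linear terms in the orthogonal expansion of $Z_j$ give $\mathbb EZ_j^2\gtrsim\Delta^2$.

The variable $Z_j$ is a polynomial of degree at most three in the signs. Hypercontractivity gives $\mathbb EZ_j^4\le C_p(\mathbb EZ_j^2)^2$ (O'Donnell, 2014, Chapter 10). By the Paley–Zygmund inequality, $|Z_j|\gtrsim\Delta$ with probability bounded away from zero. Moreover, $Z_j$ depends only on edges that meet $B_j$ or its pendant, so the $Z_j$ with even $j$ are independent. Hence $\sum_j|Z_j|\ge c_1\ell\Delta$ w.h.p., for a constant $c_1>0$.

Let $\psi$ equal $1$ on the pendants and on the blocks $B_j$ with $j\le0$, and $(1-j/\ell)_+$ on $B_j$ for $j>0$. Set
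$$g=\psi+\tau\sum_j\operatorname{sign}(Z_j)\chi_j,\qquad \tau=c_2\Gamma,$$
where $c_2$ is a small constant. Then $\|g\|^2\asymp\ell\Delta$ and $\mathcal E_{\tilde z}(g)\lesssim(\gamma+c_2^2\Gamma)\ell\Delta$. Furthermore,
$$\langle U,g^2\rangle=2\tau\sum_j|Z_j|+\Big\langle U,\ \psi^2+\big(\tau\textstyle\sum_j\chi_j\big)^2\Big\rangle.$$
By Lemma 3(a), the last term has mean $o(\Gamma\ell\Delta)$. By Lemma 3(b), its standard deviation is $O(\Lambda^2\Delta\sqrt\ell)=o(\Gamma\ell\Delta)$. For small $c_2$, equation (7) shows that $mg$ has Rayleigh quotient at most $-\Omega(\Gamma)$. This proves (13).

**Step 2: the rest of the spine is a barrier.** Let $V'=\bigcup_{j\ge1}B_j$, and let $g$ be supported on $V'$. Write $g=\bar g+g^\perp$, where $\bar g$ is the blockwise average, and let $F_j=\langle g[j],\hat1\rangle$.

Expansion inside the blocks gives $\Delta\|g^\perp\|^2\lesssim\mathcal E(g)$. Consequently, $r\sum_j(F_j-F_{j-1})^2\lesssim\mathcal E(\bar g)\lesssim\mathcal E(g)$. Since $F_0=0$,
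$$\max_jF_j^2\le\sum_j|F_j^2-F_{j-1}^2|\lesssim\|g\|\sqrt{\mathcal E(g)/r}\le\frac{Q_\lambda(g)}{\sqrt{r\lambda}}.$$
So (9) holds with $\rho=C/\sqrt{r\lambda}$. Here $\rho\ge1/\delta$ and $\rho/\lambda\lesssim\Lambda^{-11/2}$. In particular, $\rho=\Delta^{-\Omega(1)}$.

Lemma 3(c) gives $|\langle U,g^2\rangle|=o(Q_\lambda(g))$. Together with (7), (8) and (13), this gives $(mg)^\top(\mu I-M)(mg)\gtrsim Q_\lambda(g)$. Thus every $h$ supported on $V'$ satisfies

$$h^\top(\mu I-M)h\ \gtrsim\ \lambda\|h\|^2+\frac1\rho\max_j\|h[j]\|^2. \tag{14}$$

**Step 3: a substitute for positivity.** We use Perron–Frobenius theory for self-dual cones (Faris, 1972). On a block, consider the self-dual cone
$$\mathcal K=\{x:\langle x,\hat1\rangle\ge\|x\|/\sqrt2\}.$$
Call $x$ *aligned* if it lies in the interior of $\mathcal K$. Equivalently, $\langle x,x'\rangle>0$ for every nonzero $x'\in\mathcal K$. Call a matrix between two blocks *flat* if its distance in norm from $t\hat1\hat1^\top$ is less than $t/2$, for some $t>0$. A flat matrix sends nonzero vectors of $\mathcal K$ to aligned vectors.

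By the character bounds and Lemma 1, w.h.p. the restriction of $X$ to each link or block is flat. Indeed, at strength $t$, the relative error is $O(\sqrt{\Lambda/t})=o(1)$. On the spine, for $j\ge1$ other than the last index,
$$M[j,j]=\theta(\Delta-2r)\hat1\hat1^\top+O(\sqrt{\Delta\Lambda}),\qquad M[j,j\pm1]=\theta r\hat1\hat1^\top+O(\sqrt{\Delta\Lambda}).$$
Since $H=\theta L-(X-\mathbb EX)$, Lemma 1 and (13) also give $\mu=\theta\Delta+O(\sqrt{\Delta\Lambda})$.

*Claim A. Let $N$ be a symmetric matrix on a subtree of at least two blocks. Suppose that its link submatrices are flat, its diagonal submatrices preserve $\mathcal K$, and all its other submatrices vanish. Then every top eigenvector of $N$ is, up to a global sign, aligned in every block. If $\mu>\lambda_{\max}(N)$, then $(\mu I-N)^{-1}$ sends every nonzero vector of the product cone to a vector aligned in every block.*

By its power series, $e^{sN}$ has the stated mapping property for every $s>0$. So does $(\mu I-N)^{-1}=\int_0^\infty e^{-s\mu}e^{sN}ds$. By self-duality, a top eigenvector can be written as $x_+-x_-$, with $x_\pm$ orthogonal and in the product cone. If both were nonzero, $x_++x_-$ would have a larger Rayleigh quotient for $e^N$. So one of them vanishes, and applying $e^N$ proves the claim.

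*Claim B. Let $j\ge1$ not be the last index. Suppose that $h[j-1],h[j],h[j+1]\in\mathcal K$, and let $A$ be the sum of their norms. If*
$$\Big\|\mu h[j]-\sum_{|i-j|\le1}M[j,i]h[i]\Big\|=o(\sqrt\Delta)\,A,$$
*then every entry of $h[j]$ is at least $cA/\sqrt\Delta$, for a constant $c>0$.*

Let $F_i=\langle h[i],\hat1\rangle\asymp\|h[i]\|$. Projecting the equation onto $\hat1$ gives $2F_j=F_{j-1}+F_{j+1}+o(A)$, so $F_j\asymp A$. Projecting orthogonally to $\hat1$ gives $\|h[j]-F_j\hat1\|=o(A)$. Now read the equation at a node $u\in B_j$. Its row of $M[j,j]$ has sum $(1+o(1))\theta\Delta$ and norm at most $\sqrt\Delta$. Its rows of $M[j,j\pm1]$ have norm $O(\sqrt r)=o(\sqrt\Delta)$. Hence $\mu h_u=\theta\Delta F_j/\sqrt{2\Delta}+o(\sqrt\Delta)A$, which proves the claim.

**Step 4: eliminating the tail.** Let $P_0$ consist of the pendants and the spine up to $B_{a_1+1}$. For $1\le i<\Lambda$, let $P_i$ consist of $B_{a_i+2},\dots,B_{a_{i+1}+1}$. No shortcut has both ends in the same $P_i$.

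Fix $P=P_i$ and $a=a_{i+1}$, and let $R$ be the spine beyond $B_{a+1}$. By (14), $\mu I-M_R$ is positive definite. Define
$$Y=(\mu I-M_R)^{-1/2}M_{RP},\qquad N_i=M_P+Y^\top Y.$$
Then $\mu I-N_i$ is a Schur complement of $\mu I-M_{P\cup R}$. It is positive semidefinite, and by (14) it is positive definite for $i\ge1$. In particular, $\|Y\|\lesssim\sqrt\Delta$.

The matrix $M_{RP}$ consists of one link and one shortcut, so it reads only the blocks $B_a$ and $B_{a+1}$. It equals $\theta r\hat1\hat1^\top$ on the link, plus a remainder of norm $O(\sqrt{\Delta\Lambda})$ with range in two blocks. By (14), $(\mu I-M_R)^{-1/2}$ has norm $O(\sqrt\rho)$ on vectors supported in one block. Therefore $Y^\top Y$ is supported on $B_a\cup B_{a+1}$, and it lies within $O(\Delta\sqrt{\rho\Lambda})=o(r)$ of a nonnegative multiple of $\hat1\hat1^\top$ on $B_{a+1}$. So Claim A applies to $N_i$.

Since $f_R=(\mu I-M_R)^{-1/2}Yf_P$, the same bounds give

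$$|f_{v_{i+1}}|\lesssim\sqrt{\rho\Delta}\,\big(\|f[a]\|+\|f[a+1]\|\big). \tag{15}$$

For $i=0$, this formula for $f_R$ shows that $f_{P_0}\ne0$ and that $f_{P_0}$ is a top eigenvector of $N_0$. After a global change of sign, $f$ is aligned in every block of $P_0$.

**Step 5: crossing a shortcut.** Let $s_i=z_{u_iv_i}$. We prove by induction on $1\le i<\Lambda$ that

$$s_1\cdots s_i\,f[j]\ \text{ is aligned for }\ a_i+\ell<j\le a_{i+1}+1. \tag{16}$$

Let $a=a_i$, and multiply $f$ by $s_1\cdots s_{i-1}$. Then $f[a-1]$, $f[a]$ and $f[a+1]$ are aligned. Let $A$ be the sum of their norms. By (15), the shortcut contributes $o(\sqrt\Delta)A$ to the eigenvector equation on $B_a$. Claim B gives $f_{u_i}\gtrsim A/\sqrt\Delta$.

Fix $j$ as in (16) and a nonzero $x\in\mathcal K$ on $B_j$. Let $h=(\mu I-N_i)^{-1}x$. By Claims A and B,
$$h_{v_i}\gtrsim\|h[a+\ell]\|/\sqrt\Delta>0.$$

Next we bound $h[a+2]$ by the argument of Combes and Thomas (1973). On $W=B_{a+2}\cup\dots\cup B_{a+\ell-1}$, the vector $(\mu I-M_W)h_W$ is supported on the last block, and its norm is $O(r)\|h[a+\ell]\|$. Conjugate $\mu I-M_W$ by the weights $e^{\beta(a+\ell-1-k)}$ on the blocks $B_k$. This changes its symmetric part by $O(r\beta^2)$ in norm. Take $\beta$ to be a small multiple of $\sqrt{\lambda/r}$. By (14), the symmetric part remains at least a constant times $\lambda I$. Since $\beta\ell\asymp\Lambda^{5/2}$,
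$$\|h[a+2]\|\lesssim\frac r\lambda\,e^{-\beta(\ell-3)}\,\|h[a+\ell]\|\le\Delta^{-3}\|h[a+\ell]\|.$$

On $P_i$, the eigenvector equation reads
$$(\mu I-N_i)f_{P_i}=M[a+2,a+1]\,f[a+1]+s_if_{u_i}1_{v_i}.$$
Taking the inner product with $h$ gives
$$\langle x,f[j]\rangle=\big\langle h[a+2],\,M[a+2,a+1]f[a+1]\big\rangle+s_if_{u_i}h_{v_i}.$$
The first term is $O(\Delta^{-2})A\|h[a+\ell]\|$, whereas $f_{u_i}h_{v_i}\gtrsim\Delta^{-1}A\|h[a+\ell]\|$. So $s_i\langle x,f[j]\rangle>0$ for every such $x$. This proves (16).

**Step 6: the overlap.** By (16) and Claim B, $\hat y$ equals $s_1\cdots s_i$ on every block $B_j$ with $a_i+\ell+2\le j<a_{i+1}$. These $\Lambda-1$ stretches have equal size, and they contain all but an $O(1/\Lambda)$ fraction of the nodes. Hence, w.h.p.,
$$\frac{|\langle\hat y,y^*\rangle|}{n}\le\frac1\Lambda\Big|\sum_{i=1}^{\Lambda-1}s_1\cdots s_i\Big|+O\Big(\frac1\Lambda\Big).$$
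The sum has second moment $\sum_{i,k}\theta^{|i-k|}=O(\Lambda)$. So the right side tends to zero in probability. ∎
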